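# A short proof of the central limit theorem for a linear functional of infinitely divisible moving averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roth (2019) proved a central limit theorem for linear functionals of a plug-in estimator of the weighted Lévy density of an infinitely divisible moving average random field. We give a short and self-contained proof. One elementary inequality bounds the linearization error at each fixed frequency, and dominated convergence then reduces the statistic to a sum over a fixed $m$-dependent field. No uniform estimate for the empirical characteristic function is needed. We also correct the centring in the case of a nonzero drift.

**Keywords:** infinitely divisible random measure, moving average, Lévy density, empirical characteristic function, central limit theorem.

## 1 Introduction

Let $\Lambda$ be a stationary, independently scattered, infinitely divisible random measure on $\mathbb R^d$ with Lévy density $v_0$. A known kernel $f$ with compact support defines the moving average

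$$X(t)=\int_{\mathbb R^d}f(t-x)\,\Lambda(dx),\qquad t\in\mathbb R^d. \tag{1.1}$$

Put $u(x)=x$. From the observations $X(j\Delta)$, $j\in W\subset\mathbb Z^d$, Glück, Roth and Spodarev [5] built an estimator $\widehat{uv_0}$ of $uv_0$. Roth [10, Theorem 3.12] showed that $\langle v,\widehat{uv_0}\rangle$ is asymptotically Gaussian for sufficiently regular $v$.

Estimators of this kind were first studied for Lévy processes (cf. [4, 8]). For moving averages, see [1] when $d=1$ and [6] when $f$ is a simple function. The only earlier proof of Roth's theorem that we know is his own, which adapts the strategy of Nickl and Reiß [8]. It controls the empirical characteristic function and its derivative uniformly on growing intervals, by means of Bernstein inequalities, truncation and discretization. The linear term is a triangular array, to which the Berry–Esseen bound of Chen and Shao [3] is applied.

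In this paper we show that uniform control is unnecessary. Let $\psi$ be the characteristic function of $X(0)$ and let $n=|W|$. At frequency $t$, the normalized linearization error has absolute mean at most a constant times

$$\frac1{|\psi(t)|\max\{1,\sqrt n\,|\psi(t)|\}}.$$

This tends to zero and is dominated by $1/|\psi(t)|$, which is integrable against the Fourier transform of the relevant test function. The bound comes from a deterministic inequality together with one second and one fourth moment (Lemma 4.1).

The bound is a relative of Neumann's lemma on the truncated reciprocal of an empirical characteristic function [7, Lemma 2.1]. A version of that lemma for random fields appears in [6] and is used in [10] to prove consistency. Our contribution is a pathwise inequality for the whole linearization error, and the observation that it suffices for the limit theorem. The estimate of the cut-off error, $E_4$ below, follows [5, 10].

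One correction to the printed theorem is unavoidable. If $X$ has a drift $\gamma$ that is not removed from the data, the estimator has a known asymptotic bias proportional to $\gamma$, which [10] omits. We prove the theorem for every $\gamma$ with this term included, and give an example showing that it is needed.

Section 2 collects notation and standard facts. Section 3 states the theorem, and Section 4 proves it. For completeness, the Appendix proves the two classical facts about $m$-dependent fields that we use.

## 2 Preliminaries

### 2.1 Notation

We write $\mathcal F_+\phi(t)=\int e^{itx}\phi(x)\,dx$. The scalar product and norm of $L^2(\mathbb R)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. The space $H^\delta(\mathbb R)$ consists of those $\phi\in L^2(\mathbb R)$ with $\int(1+t^2)^\delta|\mathcal F_+\phi(t)|^2dt<\infty$. We put $\operatorname{supp}(f)=\{f\ne0\}$ and measure distances and diameters in $\|\cdot\|_\infty$. Constants hidden in $\lesssim$ do not depend on the window, the tuning parameters or the frequency.

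### 2.2 Regularly growing sets

For a finite set $W\subset\mathbb Z^d$, let $\partial W$ be the set of lattice points at distance exactly $1$ from $W$. A sequence of such sets is *regularly growing* if $n=|W|\to\infty$ and $|\partial W|/n\to0$. We suppress the index of the sequence.

### 2.3 Infinitely divisible random measures

Let $\Lambda$ have characteristic triplet $(a_0,0,v_0)$. Thus $\Lambda(A)$ has characteristic function $\exp(\operatorname{vol}(A)\Psi)$, where

$$\Psi(t)=ita_0+\int\big(e^{itx}-1-itx\mathbf 1_{[-1,1]}(x)\big)v_0(x)\,dx.$$

For $\Lambda$-integrable $f$, the field (1.1) is stationary and $\psi(t):=\mathbb Ee^{itX(0)}=\exp\int\Psi(tf(s))\,ds$; see [9].

Suppose that $f\in L^2(\mathbb R^d)$ has compact support and that $\int(|x|+x^2)v_0(x)\,dx<\infty$. Both follow from Assumption 3.1 below. A substitution gives

$$\psi(t)=\exp\Big(i\gamma t+\int(e^{itx}-1)v_1(x)\,dx\Big),\qquad v_1(x)=\int_{\operatorname{supp}(f)}v_0\Big(\frac x{f(s)}\Big)\frac{ds}{|f(s)|}, \tag{2.1}$$

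with *drift* $\gamma=\big(a_0-\int_{-1}^1xv_0(x)\,dx\big)\int f$. For $k=1,2$ we have $\int|x|^kv_1=\int|f|^k\cdot\int|x|^kv_0<\infty$. Hence $\psi$ is twice continuously differentiable, so $\mathbb EX(0)^2<\infty$. Moreover $\psi$ has no zeros, and with $\theta(t)=-i\psi'(t)=\mathbb E[X(0)e^{itX(0)}]$,

$$\rho:=\theta/\psi=\gamma+\mathcal F_+[uv_1]\quad\text{is bounded.} \tag{2.2}$$

### 2.4 The plug-in approach

We recall the construction of [5]. By (2.1), $uv_1=\mathcal G(uv_0)$, where

$$\mathcal G\phi=\int_{\operatorname{supp}(f)}\operatorname{sgn}(f(s))\,\phi\big(\cdot/f(s)\big)\,ds.$$

This operator has norm at most $\int|f|^{1/2}<\infty$ on $L^2(\mathbb R)$. For $\phi\in L^2(\mathbb R)$ put

$$\phi_\pm(r)=e^{r/2}\phi(\pm e^r),\qquad (\mathcal T\phi)(\pm e^x)=\mathcal F_+[\phi_+\pm\phi_-](-x). \tag{2.3}$$

In the notation of [5, 10], $\mathcal T=\mathcal F_\times\mathcal M$. By Plancherel's theorem, $(4\pi)^{-1/2}\mathcal T$ is unitary from $L^2(\mathbb R)$ onto $L^2(\mathbb R\setminus\{0\},dy/|y|)$. Up to the factor $|c|^{1/2}$, dilating $\phi$ by $c$ translates $\phi_\pm$ by $\log|c|$, and interchanges them if $c<0$. Therefore $\mathcal T\mathcal G\phi=\mu_f\mathcal T\phi$, where

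$$\mu_f(e^x)=\int_{\operatorname{supp}(f)}\operatorname{sgn}(f(s))|f(s)|^{\frac12-ix}ds,\qquad \mu_f(-e^x)=\int_{\operatorname{supp}(f)}|f(s)|^{\frac12-ix}ds.$$

We will assume a lower bound of the form

$$|\mu_f(\pm e^x)|\gtrsim(1+|x|^\beta)^{-1},\qquad x\in\mathbb R. \tag{$\mathbf U_\beta$}$$

For a cut-off level $a_n>0$, define

$$\mathcal G_n^{-1}\phi=\mathcal T^{-1}\Big(\frac{\mathbf 1_{\{|\mu_f|>a_n\}}}{\mu_f}\mathcal T\phi\Big),\qquad \mathcal G^{-1*}\phi=\mathcal T^{-1}\Big(\frac{\mathcal T\phi}{\bar\mu_f}\Big),$$

the latter whenever the quotient is square integrable. The adjoint $\mathcal G_n^{-1*}$ of $\mathcal G_n^{-1}$ is obtained by replacing $\mu_f$ with $\bar\mu_f$. All these operators preserve real functions, since $\mu_f(1/y)=\overline{\mu_f(y)}$.

### 2.5 $m$-dependent random fields

A field on $\mathbb Z^d$ is *$m$-dependent* if its restrictions to any two finite sets at distance greater than $m$ are independent. The following facts are classical and are proved in the Appendix.

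**Lemma 2.1.** *Let $(\zeta_j)_{j\in\mathbb Z^d}$ be a stationary, centred, $m$-dependent complex field, and let $T_W=n^{-1/2}\sum_{j\in W}\zeta_j$.*

*(a) For $p\in\{2,4\}$, $\ \|T_W\|_{L^p(\Omega)}\le2(m+1)^d\|\zeta_0\|_{L^p(\Omega)}$.*

*(b) If $\zeta_0$ is real and square integrable and $W$ is regularly growing, then $T_W\overset d\to N(0,\sigma^2)$, where $\sigma^2=\sum_{\|j\|_\infty\le m}\mathbb E[\zeta_0\zeta_j]$. The value $\sigma^2=0$ is allowed.*

## 3 A linear functional for infinitely divisible moving averages

### 3.1 The setting

Fix $\Delta>0$ and an integer $m>\Delta^{-1}\operatorname{diam}(\operatorname{supp}(f))$. We observe $Y_j=X(j\Delta)$ for $j\in W$. Since $Y_j$ depends only on the restriction of $\Lambda$ to $j\Delta-\operatorname{supp}(f)$, the stationary field $(Y_j)$ is $m$-dependent. The hypotheses are those of [10].

**Assumption 3.1.** For some $\tau>0$ and $\varepsilon>0$:

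1. $f\in L^{2+\tau}(\mathbb R^d)$, and its support is compact;
2. $uv_0\in L^1(\mathbb R)\cap L^2(\mathbb R)\cap L^\infty(\mathbb R)$;
3. $\int|x|^{2+\tau}v_0(x)\,dx<\infty$;
4. $|\mathcal F_+[uv_1](t)|\lesssim(1+t^2)^{-1/2}$;
5. $\int(1+t^2)^{-1+\varepsilon}|\psi(t)|^{-2}dt<\infty$.

In [10], conditions (4) and (5) are written in terms of $f$ and $v_0$, and (5) is expressed with the symbol $H^{-1+\varepsilon}$. The integral above is the meaning it has in [10, Example 3.4 and Lemma 4.1] and in [8].

### 3.2 The estimator

Put

$$\hat\psi(t)=\frac1n\sum_{j\in W}e^{itY_j},\qquad \hat\theta(t)=\frac1n\sum_{j\in W}Y_je^{itY_j},\qquad \hat\rho=\frac{\hat\theta}{\hat\psi}\,\mathbf 1_{\{|\hat\psi|>n^{-1/2}\}}.$$

Let $K_b\in L^2(\mathbb R)$, $b>0$, be real kernels such that

$$\mathcal F_+K_b=0\ \text{ outside }[-1/b,1/b],\qquad |1-\mathcal F_+K_b(t)|\lesssim\min\{1,b|t|\}. \tag{K}$$

These are conditions (K1)–(K3) of [10]. For a bandwidth $b_n>0$, write $\kappa_n=\mathcal F_+K_{b_n}$ and define

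$$\widehat{uv_1}=\mathcal F_+^{-1}[\kappa_n\hat\rho],\qquad \widehat{uv_0}=\mathcal G_n^{-1}\widehat{uv_1},\qquad \hat{\mathcal L}_Wv=\langle v,\widehat{uv_0}\rangle,\qquad \mathcal Lv=\langle v,uv_0\rangle.$$

### 3.3 A central limit theorem for $\hat{\mathcal L}_W$

**Definition 3.2** ([10, Definition 3.10])**.** Suppose that Assumption 3.1 holds and that $(\mathbf U_{\beta_1})$ holds for some $\beta_1>0$. A real function $v\in L^2(\mathbb R)$ is *admissible* of index $(\xi,\beta_2)$ if

- (i) $w:=\mathcal G^{-1*}v\in H^{3/2-\varepsilon}(\mathbb R)$;
- (ii) $v_+,v_-\in H^{\beta_2}(\mathbb R)$, where $\beta_2>\beta_1$;
- (iii) $|\mathcal F_+w(t)|\lesssim(1+t^2)^{-\xi/2}$, where $\xi>2(1-\varepsilon)-(\frac12-\varepsilon)\frac{1+\tau}{2+\tau}$.

For such $v$ we take the continuous version of $w$ and put

$$g(t)=\frac1{2\pi}\mathcal F_+w(-t),\qquad Z_j=\int\frac{g(t)}{\psi(t)}\big(Y_j-\rho(t)\big)e^{itY_j}\,dt. \tag{3.1}$$

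Since $i(1/\psi)'=\rho/\psi$, the variable $Z_j$ equals $Z^{(1)}_{j,v}-Z^{(2)}_{j,v}$ in the notation of [10].

**Theorem 3.3.** *Suppose that Assumption 3.1 and (K) hold, that $v$ is admissible of index $(\xi,\beta_2)$, and that for some $\eta>0$*

$$a_n=o\Big(\big(n/\sqrt{b_n}\big)^{\frac{\beta_1}{\beta_1-\beta_2}}\Big),\qquad b_n\approx n^{-\frac1{1-2\varepsilon}}(\log n)^{\eta+\frac1{1-2\varepsilon}}.$$

*Then, along any regularly growing sequence of windows,*

$$\sqrt n\,\big(\hat{\mathcal L}_Wv-\mathcal Lv-\gamma w(0)\big)\overset d\longrightarrow N(0,\sigma_v^2),\qquad \sigma_v^2=\sum_{\|j\|_\infty\le m}\mathbb E[Z_0Z_j]. \tag{3.2}$$

*In particular, $\sqrt n(\hat{\mathcal L}_Wv-\mathcal Lv)\overset d\to N(0,\sigma_v^2)$ if $\gamma w(0)=0$. The same holds for every $\gamma$ and every admissible $v$ if the estimator is computed from $(Y_j-\gamma)_{j\in W}$.*

The drift is assumed known in [10], so it can always be removed in this way. Since all quantities are linear in $v$, the Cramér–Wold device also gives the multivariate version [10, Corollary 3.14].

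**Remark 3.4.** The proof does not use Assumption 3.1(4), the boundedness of $uv_0$, or Definition 3.2(iii). It needs (1) and (3) only with $\tau=0$, and (5) only with $\varepsilon=0$. Condition (i) can be weakened to $w\in H^1(\mathbb R)$, and any bandwidth with $nb_n\to0$ is allowed.

## 4 Proof of Theorem 3.3

Since $|\psi|\le1$, Assumption 3.1(5) forces $\varepsilon<1/2$. Hence $nb_n\to0$ and $w\in H^1(\mathbb R)$. By the Cauchy–Schwarz inequality,

$$\int|g|\le\int\frac{|g|}{|\psi|}\le\Big(\int(1+t^2)|g|^2dt\Big)^{1/2}\Big(\int\frac{dt}{(1+t^2)|\psi|^2}\Big)^{1/2}<\infty. \tag{4.1}$$

Plancherel's theorem gives $\langle w,\phi\rangle=\int g\,\mathcal F_+\phi$ for real $\phi\in L^2(\mathbb R)$, and Fourier inversion gives $w(0)=\int g$. As $\mathcal G^*w=v$, we have $\mathcal Lv=\langle w,uv_1\rangle$. Writing $w_n=\mathcal G_n^{-1*}v$ and using (2.2), we obtain

$$\mathcal Lv+\gamma w(0)=\int g\rho,\qquad \hat{\mathcal L}_Wv=\int g\kappa_n\hat\rho+\langle w_n-w,\widehat{uv_1}\rangle. \tag{4.2}$$

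Define

$$S(t)=\sqrt n\,(\hat\theta-\rho\hat\psi)(t)=\frac1{\sqrt n}\sum_{j\in W}\big(Y_j-\rho(t)\big)e^{itY_j},\qquad R=\sqrt n\,(\hat\rho-\rho)-\frac S\psi.$$

The summands of $S(t)$ are centred because $\theta=\rho\psi$. Since $\rho$ is bounded and $\mathbb EY_0^2<\infty$, Lemma 2.1(a) gives

$$\mathbb E|S(t)|^2\lesssim1. \tag{4.3}$$

By (4.2), the left-hand side of (3.2) equals $E_1+E_2+E_3+E_4$, where

$$\begin{aligned}
E_1&=\int g\,\frac S\psi, & E_2&=\int g\,\kappa_nR,\\
E_3&=\int g\,(\kappa_n-1)\Big(\frac S\psi+\sqrt n\,\rho\Big),\qquad & E_4&=\sqrt n\,\langle w_n-w,\widehat{uv_1}\rangle.
\end{aligned}$$

The integrals converge absolutely by (4.1), because $S$ and $\hat\rho$ are bounded in $t$ for each sample. We show that $E_1\overset d\to N(0,\sigma_v^2)$ and that the other three terms tend to zero in mean.

### 4.1 Main stochastic term

By (3.1), $E_1=n^{-1/2}\sum_{j\in W}Z_j$. Each $Z_j$ is the same function of $Y_j$, and this function does not depend on $n$. It is real, since replacing $t$ by $-t$ conjugates the integrand in (3.1). By (4.1), $|Z_j|\lesssim1+|Y_j|$, and $\mathbb EZ_j=0$ by Fubini's theorem. Lemma 2.1(b) therefore gives $E_1\overset d\to N(0,\sigma_v^2)$.

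### 4.2 Remainder terms

**Lemma 4.1.** *For all $t\in\mathbb R$ and all windows $W$,*

$$\mathbb E|R(t)|\lesssim\frac1{|\psi(t)|\max\{1,\sqrt n\,|\psi(t)|\}}.$$

*Proof.* Fix $t$ and put

$$D=\sqrt n\,|\hat\psi-\psi|,\qquad M=\max\{1,\sqrt n\,|\psi|\},\qquad \hat M=\max\{1,\sqrt n\,|\hat\psi|\}.$$

Then $M\le\hat M+D\le\hat M(1+D)$.

If $|\hat\psi|>n^{-1/2}$, then $\sqrt n(\hat\rho-\rho)=S/\hat\psi$, so $|\psi R|=|S|D/\hat M$. Otherwise $\hat\rho=0$ and $\hat M=1$, so $|\psi R|=|S+\sqrt n\rho\psi|\le|S|+|\rho|(1+D)$. In both cases

$$|\psi R|\le\frac{(|S|+|\rho|)(1+D)}{\hat M}\le\frac{(|S|+|\rho|)(1+D)^2}{M}.$$

Lemma 2.1(a), applied to the bounded variables $e^{itY_j}-\psi(t)$, gives $\mathbb ED^4\lesssim1$. By (4.3) and the Cauchy–Schwarz inequality, the last numerator has bounded mean. ∎

*The linearization error.* By (K), $|\kappa_n|\lesssim1$. Lemma 4.1, (4.1) and dominated convergence yield

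$$\mathbb E|E_2|\lesssim\int\frac{|g(t)|}{|\psi(t)|}\,\frac{dt}{\max\{1,\sqrt n\,|\psi(t)|\}}\longrightarrow0,$$

because $\psi$ has no zeros.

*The smoothing error.* By (K), (4.3) and the boundedness of $\rho$,

$$\mathbb E|E_3|\lesssim\int\frac{|g(t)|}{|\psi(t)|}\min\{1,b_n|t|\}\,dt+\sqrt n\int|tg(t)|\min\{|t|^{-1},b_n\}\,dt.$$

The first term tends to zero by dominated convergence. By the Cauchy–Schwarz inequality, the second is at most $2\sqrt{nb_n}\,\big(\int t^2|g|^2dt\big)^{1/2}$, which also tends to zero.

*The cut-off error.* Put $q=\beta_2/\beta_1>1$. At the points $\pm e^x$, condition $(\mathbf U_{\beta_1})$ gives

$$\frac{\mathbf 1_{\{|\mu_f|\le a_n\}}}{|\mu_f|}\le\frac{a_n^{q-1}}{|\mu_f|^q}\lesssim a_n^{q-1}(1+x^2)^{\beta_2/2}.$$

By (2.3) and Definition 3.2(ii), it follows that $\|w_n-w\|_2\lesssim a_n^{q-1}$. Further, $|\hat\rho|\le n^{-1/2}\sum_{j\in W}|Y_j|$ and $\|\kappa_n\|_2\lesssim b_n^{-1/2}$, so $\mathbb E\|\widehat{uv_1}\|_2\lesssim\sqrt{n/b_n}$. By the choice of $a_n$,

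$$\mathbb E|E_4|\lesssim a_n^{q-1}\,n/\sqrt{b_n}\longrightarrow0.$$

Slutsky's lemma now proves (3.2).

### 4.3 The drift

The field $X-\gamma$ is the moving average obtained by replacing $a_0$ with $\int_{-1}^1xv_0(x)\,dx$. It has zero drift and satisfies the same assumptions. Passing to it replaces $Y_j$, $\rho(t)$ and $\psi(t)$ by $Y_j-\gamma$, $\rho(t)-\gamma$ and $e^{-i\gamma t}\psi(t)$, which leaves $Z_j$ unchanged. Applying (3.2) to this field gives the last assertion and completes the proof of Theorem 3.3. ∎

**Example 4.2.** The term $\gamma w(0)$ cannot be dropped from (3.2). Take $d=1$, $f=\mathbf 1_{[0,1]}$ and $v_0(x)=e^{-x}\mathbf 1_{(0,\infty)}(x)$, and choose $a_0$ so that $\gamma=1$. Then $\mu_f\equiv1$, $\mathcal F_+[uv_1](t)=(1-it)^{-2}$ and $|\psi|\ge e^{-2}$. Thus $(\mathbf U_1)$ holds, and Assumption 3.1 holds with $\tau=1$ and $\varepsilon=1/4$.

The function $v(x)=e^{-x^2}$ is admissible, because $w=v$ and $v_\pm$ are Schwartz functions. Here $\gamma w(0)=1$, so (3.2) shows that $\sqrt n(\hat{\mathcal L}_Wv-\mathcal Lv)\to\infty$ in probability.

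The argument in [10, Section 4.3] identifies $\mathcal Lv$ with $\int g\,\theta/\psi$. By (4.2), the quantity actually treated there is therefore the one in (3.2).

## A Appendix

### A.1 Proof of Lemma 2.1(a)

Split $W$ into its $(m+1)^d$ residue classes modulo $m+1$. Within a class the variables are independent. Let $Q$ be the sum over a class with $k\le n$ elements. Then $\mathbb E|Q|^2=k\,\mathbb E|\zeta_0|^2$. In the expansion of $\mathbb E|Q|^4$, a term vanishes if some index occurs only once. At most $3k^2$ terms remain, so $\mathbb E|Q|^4\le3k^2\,\mathbb E|\zeta_0|^4$. Summing over the classes with Minkowski's inequality gives the claim. ∎

### A.2 Proof of Lemma 2.1(b)

We use the characteristic function form of Stein's method, as in Tikhomirov [11] and Bolthausen [2].

If $j\in W$, $j+l\notin W$ and $\|l\|_\infty\le m$, then $j$ lies within distance $m$ of $\partial W$. There are at most $(2m+1)^d|\partial W|=o(n)$ such points $j$. Hence

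$$\mathbb ET_W^2=\sum_{\|l\|_\infty\le m}\frac{|W\cap(W-l)|}{n}\,\mathbb E[\zeta_0\zeta_l]\longrightarrow\sigma^2.$$

Suppose first that $\zeta_0$ is bounded, and put

$$B_j=\sum_{k\in W,\ \|k-j\|_\infty\le m}\zeta_k,\qquad V=\frac1n\sum_{j\in W}\zeta_jB_j.$$

The products $\zeta_jB_j$ are uniformly bounded, and two of them are independent when their indices are more than $3m$ apart. So $\operatorname{Var}V=O(1/n)$. Since $\mathbb EV=\mathbb ET_W^2$, we get $\mathbb E|V-\sigma^2|\to0$.

Let $\varphi(s)=\mathbb Ee^{isT_W}$. The centred variable $\zeta_j$ is independent of $T_W-B_j/\sqrt n$, so

$$\varphi'(s)=\frac i{\sqrt n}\sum_{j\in W}\mathbb E\big[\zeta_je^{isT_W}\big(1-e^{-isB_j/\sqrt n}\big)\big]=-s\,\mathbb E[Ve^{isT_W}]+O(s^2/\sqrt n).$$

Thus $\varphi'(s)+\sigma^2s\varphi(s)\to0$ locally uniformly in $s$. Multiplying by $e^{\sigma^2s^2/2}$ and integrating from $0$ gives $\varphi(s)\to e^{-\sigma^2s^2/2}$.

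In general, apply this to $\zeta_j^{(r)}=\zeta_j\mathbf 1_{\{|\zeta_j|\le r\}}-\mathbb E[\zeta_0\mathbf 1_{\{|\zeta_0|\le r\}}]$, with limiting variance $\sigma_r^2$. Part (a), applied to $\zeta_j-\zeta_j^{(r)}$, gives

$$\limsup_W\big|\mathbb Ee^{isT_W}-e^{-\sigma_r^2s^2/2}\big|\le2(m+1)^d\,|s|\,\|\zeta_0-\zeta_0^{(r)}\|_{L^2(\Omega)}.$$

As $r\to\infty$, the right-hand side tends to zero and $\sigma_r^2\to\sigma^2$. Lévy's continuity theorem finishes the proof. ∎
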